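\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}

\title{A short proof of input-to-state stability in the sup-norm for an ODE
cascaded with a parabolic equation under Dirichlet--Robin boundary disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of a theorem of Bi, Zheng and Zhu: their
backstepping feedback makes a linear ODE, driven through a one-dimensional
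reaction--diffusion equation, exponentially input-to-state stable in the
sup-norm. We assume that the coefficients and the initial state are bounded,
the Robin constant is positive, the ODE and in-domain disturbances are
continuous, and the Robin and Dirichlet disturbances are $C^1$. The design uses
a stabilizing ODE gain and a positive continuous damping. We first differentiate
the backstepping transformation along the two families of characteristics of its
kernel. This gives the target system and the invertibility of the transformation
with no second derivative of the kernel and no inverse kernel. The target system
is then solved by separation of variables and bounded by a function of time
alone. Semigroup theory, density arguments and compatibility conditions are not
needed.
\end{abstract}

\section{Introduction}

Input-to-state stability (ISS), which goes back to Sontag \cite{Sontag}, bounds
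the state of a system by a decaying function of its initial value plus a
function of the size of the disturbances. For an ODE actuated through a diffusion
equation, stabilizing feedbacks can be designed by backstepping
\cite{Krstic,SK}. Bi, Zheng and Zhu \cite{BZZ} proved that such a feedback gives
ISS in the sup-norm when disturbances enter the ODE, the domain, a Robin boundary
and the actuated Dirichlet boundary. A later paper \cite{BZZZ} treats
time-varying coefficients with a different controller and in the $L^2$-norm.

The proof in \cite{BZZ} constructs the kernel and inverts the transformation
through five inductions on successive approximations. It addresses
well-posedness by estimating a complex Green's function in the sup-norm. It then
applies a generalized Lyapunov functional to smooth approximations of the target
PDE, and a quadratic Lyapunov function to the ODE.

Notably, for classical solutions the target PDE can also be estimated by maximum
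principles; see Karafyllis and Krstic \cite[Corollary~2.3]{KK} and the related
works \cite{MKK,ZZ}. Substituting such a result leaves most of the work in place.
The estimate in \cite{KK} is for solutions that are continuous up to $t=0$, and
hence for compatible data. Moreover, the usual passage to the target system
differentiates the kernel twice, which the hypotheses of \cite{BZZ} do not
permit in general (Remark~\ref{rem:kernel}).

In this note we prove the ISS theorem of \cite[Section~5]{BZZ}, together with the
existence of the feedback and of the closed-loop solution, under assumptions
\eqref{ass} and \eqref{design} below. These are implied by the assumptions of
\cite{BZZ}. The argument is shortened in three places:
\begin{enumerate}
\item[(i)] The kernel equations prescribe one directional derivative of $k$ and
one of $p=k_z+k_y$, and we use only these two. They yield a single identity,
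\eqref{key}, which gives the target system and, by the Fredholm alternative, the
inverse transformation. The kernel itself comes from one contraction, and no
regularity theory for it is required.
\item[(ii)] The sup-norm estimate is proved directly for $L^2$ solutions. Thus
nothing has to be constructed in a space of continuous functions, and an
eigenfunction expansion settles well-posedness.
\item[(iii)] All disturbances of the PDE and the decay of its initial state are
absorbed by one supersolution that does not depend on the space variable. The
ODE is then estimated by variation of constants.
\end{enumerate}

The tools are classical. The feedback, the target system and the lifting of
boundary data are as in \cite{BZZ}, up to the choice of lifting polynomial.
First-order forms of parabolic kernel equations appear in Vazquez and Krstic
\cite{VK}, and the exponentially weighted norm is Bielecki's device. Identities
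like \eqref{key} with nonsmooth potentials are known for Sturm--Liouville
transmutation operators \cite{Campos,Marchenko}. The comparison in (iii) is
proved by Stampacchia's truncation \cite[Section~10.2]{Brezis}, which also
underlies the generalized Lyapunov functionals of \cite{BZZ,ZZtut}. Our
contribution is the shorter route through these tools, chiefly step (i). No
result of the ISS, backstepping or transmutation literature is used in the
proofs.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:design} constructs
the feedback and the transformation. Section~\ref{sec:wp} treats well-posedness,
and Section~\ref{sec:iss} proves the main result. Section~\ref{sec:concl}
concludes.

\medskip\noindent\textbf{Notation.}
Put $Q_T:=(0,1)\times(0,T)$ and $\overline\Omega:=\{(z,y):0\le y\le z\le1\}$.
The spaces $L^2$, $L^\infty$, $H^1$, $H^2$ are taken over $(0,1)$. We write
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of
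$L^2$, and $\|\cdot\|_\infty$ for the norm of $L^\infty$. Euclidean norms and the
induced matrix norms are denoted by $|\cdot|$. For a bounded coefficient or
kernel $h$, let $\bar h:=\sup|h|$. For a disturbance $h$, let $\|h\|_T$ be the
supremum of $|h|$ over $(0,T)$ or over $Q_T$, as appropriate. Finally,
$v^+:=\max\{v,0\}$.

\section{Problem Formulation}\label{sec:problem}

For $z\in(0,1)$ and $t>0$, consider the cascade
\begin{subequations}\label{plant}
\begin{align}
\dot X(t)&=AX(t)+Bu(0,t)+D(t),\label{plant-a}\\
u_t(z,t)&=u_{zz}(z,t)+b(z)u(z,t)+c(z)u(0,t)+f(z,t),\label{plant-b}\\
u_z(0,t)&=qu(0,t)+d_0(t),\qquad u(1,t)=U(t)+d_1(t),\label{plant-c}\\
X(0)&=X_0,\qquad u(\cdot,0)=u_0.
\end{align}
\end{subequations}
Here $A\in\R^{N\times N}$ and $B\in\R^N$ are constant, $U$ is the control, and
$D,f,d_0,d_1$ are disturbances. Our standing assumptions are
\begin{equation}\label{ass}
\begin{gathered}
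q>0,\qquad b,c:[0,1]\to\R\ \text{ are bounded Borel functions},\\
D\in C(\R_{\ge0};\R^N),\qquad f\in C([0,1]\times\R_{\ge0}),\qquad
d_0,d_1\in C^1(\R_{\ge0}).
\end{gathered}
\end{equation}
In \cite{BZZ}, the functions $b,c,u_0$ are bounded and continuous on $(0,1)$, and
the disturbances also satisfy H\"older conditions in time. Such $b,c$ are covered
by assigning them any values at the endpoints.

\begin{definition}\label{def:sol}
Let
\[
\W:=C(\R_{\ge0};L^2)\cap H^1_{\rm loc}(\R_{>0};L^2)\cap
L^2_{\rm loc}(\R_{>0};H^2).
\]
A \emph{solution} of \eqref{plant} is a pair $(X,u)$, with $X$ continuous on
$\R_{\ge0}$ and in $H^1_{\rm loc}(\R_{>0};\R^N)$ and with $u\in\W$, that takes
the initial values and satisfies \eqref{plant-a}--\eqref{plant-c} for almost
every $t>0$. Solutions of the target system below are defined in the same way.
\end{definition}

\begin{remark}\label{rem:sol}
Since $\W\subset C(\R_{>0};H^1)$ \cite[Section~5.9.2]{Evans}, we have
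$\|u(\cdot,T)\|_\infty=\sup_{z\in(0,1)}|u(z,T)|$ for every $T>0$.
In \cite{BZZ}, solutions are continuous in the sup-norm for $t\ge0$ and $C^1$ in
that norm for $t>0$. For such a solution, \eqref{plant-b} bounds $u_{zz}$ locally
uniformly in $t>0$, so Definition~\ref{def:sol} includes it. We neither use nor
assert this extra regularity. In fact, continuity in the sup-norm at $t=0$ forces
$u_0(1^-)=U(0)+d_1(0)$, so a larger class is needed for arbitrary initial data.
\end{remark}

\section{Controller Design}\label{sec:design}

Fix $K\in\R^{1\times N}$ and $\lambda_0\in C([0,1])$ such that
\begin{equation}\label{design}
A+BK\ \text{ is Hurwitz},\qquad \lambda_*:=\min_{[0,1]}\lambda_0>0 .
\end{equation}
Such a $K$ exists if $(A,B)$ is controllable, as assumed in \cite{BZZ}. Let
$\alpha\in C^2([0,1];\R^{1\times N})$ solve the linear initial value problem
\begin{equation}\label{alpha}
\alpha''=\alpha(A+\lambda_0I),\qquad \alpha(0)=K,\qquad \alpha'(0)=qK .
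\end{equation}
The feedback of \cite{BZZ} is
\begin{equation}\label{control}
U(t)=\int_0^1k(1,y)u(y,t)\dd y+\alpha(1)X(t),
\end{equation}
where, with $a(z,y):=b(y)+\lambda_0(z)$, the kernel $k$ is determined on
$\overline\Omega$ by
\begin{equation}\label{kernel}
k_{zz}-k_{yy}=ak,\qquad \frac{\rm d}{{\rm d}z}k(z,z)=-\frac12a(z,z),\qquad
k_y(z,0)=n(z),\qquad k(0,0)=0,
\end{equation}
and $n$ abbreviates
\begin{subequations}\label{char}
\begin{equation}\label{n}
n(z)=qk(z,0)+c(z)-\int_0^zk(z,y)c(y)\dd y-\alpha(z)B .
\end{equation}
In terms of $p=k_z+k_y$, the equations \eqref{kernel} read $p_z-p_y=ak$,
$p(z,z)=-\frac12a(z,z)$, $\frac{\rm d}{{\rm d}z}k(z,0)=p(z,0)-n(z)$ and
$k(0,0)=0$. Integration along the characteristics, with $\xi=z+y$ and
$\eta=z-y$, turns them into
\begin{align}
p(z,y)&=-\frac12a\Big(\frac\xi2,\frac\xi2\Big)
+\int_{\xi/2}^z(ak)(s,\xi-s)\dd s,\label{p}\\
k(z,y)&=\int_0^\eta\big(p(s,0)-n(s)\big)\dd s+\int_\eta^zp(s,s-\eta)\dd s.
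\label{k}
\end{align}
\end{subequations}

\begin{proposition}\label{prop:kernel}
System \eqref{char} has exactly one bounded Borel solution $(k,p,n)$.
\end{proposition}

\begin{proof}
Given a bounded Borel $k$, define $n$ and $p$ by \eqref{n} and \eqref{p}, and let
$\Gamma k$ be the right-hand side of \eqref{k}. Put $\theta:=2(q+\bar a+\bar c)$.
If two kernels differ by at most $\delta e^{\theta z}$, then the corresponding
$n$ differ by at most $(q+\bar c)\delta e^{\theta z}$, and the corresponding $p$
by at most $\bar a\delta e^{\theta z}$. Their images under $\Gamma$ therefore
differ by at most
\[
(q+\bar a+\bar c)\,\delta\int_0^ze^{\theta s}\dd s\le\tfrac12\delta e^{\theta z}.
\]
So $\Gamma$ is a contraction on the Banach space of bounded Borel functions on
$\overline\Omega$ with the norm $\sup e^{-\theta z}|k(z,y)|$.
\end{proof}

\begin{remark}\label{rem:kernel}
From now on $k$ is this solution. It is the kernel of \cite{BZZ}: the integral
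equation solved in Appendix~A there is \eqref{char}, written in the variables
$(\xi,\eta)$ with $p$ and $n$ eliminated. Any $C^2$ solution of \eqref{kernel}
also coincides with it. However, the condition on the diagonal shows that a $C^2$
solution can exist only if $b+\lambda_0$ is $C^1$, so in general \eqref{kernel}
must be read in integrated form.
\end{remark}

For a bounded Borel function $h$ on $\overline\Omega$, write
\[
(V_hv)(z):=\int_0^zh(z,y)v(y)\dd y,\qquad\text{and set}\qquad \T:=I-V_k .
\]
The next proposition contains all that we need to know about $\T$.

\begin{proposition}\label{prop:T}
\begin{enumerate}
\item[(i)] If $v\in H^2$, then $\T v\in H^2$, $(\T v)(0)=v(0)$,
$(\T v)'(0)=v'(0)$, and
\begin{equation}\label{key}
(\T v)''-\lambda_0\T v=\T\big(v''+bv+cv(0)\big)
-k(\cdot,0)\big(v'(0)-qv(0)\big)-\alpha Bv(0).
\end{equation}
\item[(ii)] $\T$ is an isomorphism of $L^2$ and of $H^2$, and
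$\|v\|_\infty\le e^{\bar k}\|\T v\|_\infty$ for all $v\in L^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We first show that, for $v\in H^1$, the functions $V_kv$ and $V_pv$ are
absolutely continuous, with
\begin{align}
(V_kv)'&=k(z,0)v(0)+V_pv+V_kv',\label{rule1}\\
(V_pv)'&=-p(z,0)v(0)-a(z,z)v+V_{ak}v-V_pv'.\label{rule2}
\end{align}
Both rules come from integrating over the triangle $\{0\le y\le s\le z\}$ along
parallel lines.

On the line $y=s-\eta$, by \eqref{k}, the product $k(s,y)v(y)$ is absolutely
continuous in $s$ with derivative $pv+kv'$. Integrating over $\eta\le s\le z$ and
then over $0\le\eta\le z$ gives
\[
(V_kv)(z)-\int_0^zk(s,0)v(0)\dd s=\int_0^z(V_pv+V_kv')(s)\dd s,
\]
which is \eqref{rule1}. On the line $y=\xi-s$, by \eqref{p}, the product
$p(s,y)v(y)$ is absolutely continuous with derivative $akv-pv'$, and it equals
$-\frac12av$ on the diagonal. Integrating over $\xi/2\le s\le\min\{\xi,z\}$ and
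then over $0\le\xi\le2z$ gives
\[
\int_0^zp(s,0)v(0)\dd s+(V_pv)(z)+\int_0^za(s,s)v(s)\dd s
=\int_0^z(V_{ak}v-V_pv')(s)\dd s,
\]
which is \eqref{rule2}.

Now let $v\in H^2$. Differentiate the three terms on the right of \eqref{rule1},
using respectively $\frac{\rm d}{{\rm d}z}k(z,0)=p(z,0)-n(z)$, rule
\eqref{rule2}, and rule \eqref{rule1} for $v'$. All terms containing $p$ cancel,
and
\begin{equation}\label{second}
(V_kv)''=V_kv''+V_{ak}v-a(z,z)v+k(z,0)v'(0)-nv(0).
\end{equation}
Hence $V_kv\in H^2$. Also $(V_kv)(0)=(V_kv)'(0)=0$, by \eqref{rule1} and
$k(0,0)=0$. Substituting $V_{ak}v=V_k(bv)+\lambda_0V_kv$ and
$n=qk(\cdot,0)+\T c-\alpha B$ into \eqref{second} gives \eqref{key}.

(ii) Since $|v(z)|\le\|\T v\|_\infty+\bar k\int_0^z|v|$ almost everywhere,
Gronwall's inequality gives the stated bound. In particular, $\T$ is injective on
$L^2$. The operator $V_k$ is compact on $L^2$, because its kernel is bounded. It
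is compact on $H^2$ as well. Indeed, $V_kv$ has zero Cauchy data at $0$, and in
\eqref{second} the first term is compact in $v''\in L^2$, while the others are
bounded in $L^2$ by a multiple of $\|v\|_{C^1}$ and the embedding
$H^2\subset C^1([0,1])$ is compact. By the Fredholm alternative, the injective
operator $I-V_k$ is an isomorphism of both spaces.
\end{proof}

Define the backstepping transformation and the transformed data by
\begin{equation}\label{w}
w:=\T u-\alpha X,\qquad w_0:=\T u_0-\alpha X_0,\qquad
\psi:=\T f+k(\cdot,0)d_0-\alpha D .
\end{equation}
The target system is
\begin{subequations}\label{target}
\begin{gather}
\dot X=(A+BK)X+Bw(0,t)+D,\qquad X(0)=X_0,\label{target-a}\\
w_t=w_{zz}-\lambda_0w+\psi,\quad w_z(0,t)=qw(0,t)+d_0,\quad w(1,t)=d_1,\quad
w(\cdot,0)=w_0 .\label{target-b}
\end{gather}
\end{subequations}

\begin{proposition}\label{prop:equiv}
The map $(X,u)\mapsto(X,w)$ is a bijection from the solutions of the closed loop
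\eqref{plant}, \eqref{control} onto the solutions of \eqref{target}.
\end{proposition}

\begin{proof}
Let $X$ have the regularity of Definition~\ref{def:sol}. By
Proposition~\ref{prop:T}(ii), $u\mapsto w$ is a bijection of $\W$, and the
initial conditions correspond. By Proposition~\ref{prop:T}(i), \eqref{alpha} and
\eqref{control}, for almost every $t$,
\[
w(0,t)=u(0,t)-KX,\qquad (w_z-qw)(0,t)=(u_z-qu)(0,t),\qquad w(1,t)=u(1,t)-U .
\]
So the two ODEs are equivalent, and so are the boundary conditions. Next,
\eqref{key} and \eqref{alpha} give
\begin{align*}
w_t-w_{zz}+\lambda_0w={}&\T\big(u_t-u_{zz}-bu-cu(0,t)\big)
+k(\cdot,0)\,(u_z-qu)(0,t)\\
&-\alpha\big(\dot X-AX-Bu(0,t)\big).
\end{align*}
When the ODE and the Robin condition hold, this says that
\[
w_t-w_{zz}+\lambda_0w-\psi=\T\big(u_t-u_{zz}-bu-cu(0,t)-f\big).
\]
As $\T$ is injective, the two PDEs are equivalent.
\end{proof}

\section{Well-posedness Analysis}\label{sec:wp}

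The estimate of Section~\ref{sec:iss} holds for every solution and does not
depend on this section. Here we check that there is one.

\begin{theorem}\label{thm:wp}
Under \eqref{ass} and \eqref{design}, the closed loop \eqref{plant},
\eqref{control} has exactly one solution for each
$(X_0,u_0)\in\R^N\times L^2$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:equiv}, it suffices to solve \eqref{target}. Let
$\cL v:=-v''+\lambda_0v$ on the closed subspace
$E:=\{v\in H^2:v'(0)=qv(0),\ v(1)=0\}$ of $H^2$. This is a regular symmetric
Sturm--Liouville operator, so $L^2$ has an orthonormal basis of eigenfunctions
$e_j\in E$, with $\cL e_j=\mu_je_j$ \cite[Section~5.4]{Teschl}. For $v\in E$,
\begin{equation}\label{form}
\langle\cL v,v\rangle\ge qv(0)^2+\|v'\|^2+\lambda_*\|v\|^2 .
\end{equation}
Hence $\mu_j>0$, and $\|\cL v\|$ is equivalent to the $H^2$-norm on $E$.

The function $\ell:=z(1-z)d_0(t)+z^2d_1(t)$ satisfies both boundary conditions in
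\eqref{target-b}, and $g:=\psi-\ell_t+\ell_{zz}-\lambda_0\ell$ is bounded on each
$Q_T$. Put $\beta_j:=\langle w_0-\ell(\cdot,0),e_j\rangle$ and
$g_j:=\langle g,e_j\rangle$. Let $y_j$ solve $\dot y_j+\mu_jy_j=g_j$,
$y_j(0)=0$, and set
\[
w:=\ell+\sum_j\beta_je^{-\mu_jt}e_j+\sum_jy_j(t)e_j .
\]
The first series converges in $C(\R_{\ge0};L^2)$. Since $\mu e^{-\mu t}\le1/t$,
it also converges in $C^1([\tau,\infty);L^2)\cap C([\tau,\infty);E)$ for each
$\tau>0$. Squaring the equation for $y_j$ and integrating gives
\[
\int_0^T(\dot y_j^2+\mu_j^2y_j^2)\dd t+\mu_jy_j(T)^2=\int_0^Tg_j^2\dd t,
\]
so the second series converges in $H^1(0,T;L^2)\cap L^2(0,T;E)$. Thus $w\in\W$,
and $w$ solves \eqref{target-b}. The coefficients of the difference of two
solutions satisfy $\dot y+\mu_jy=0$, $y(0)=0$, so $w$ is unique.

Finally, $w(0,\cdot)\in L^2(0,T)$. Only the first series needs checking, and by
\eqref{form} the square of its trace is at most
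$q^{-1}\sum_j\mu_j\beta_j^2e^{-2\mu_jt}$, which is integrable on $(0,\infty)$.
Hence the linear ODE \eqref{target-a} has exactly one solution.
\end{proof}

\section{Stability Assessment}\label{sec:iss}

We can now state the main result.

\begin{theorem}\label{thm:main}
Assume \eqref{ass} and \eqref{design}. Let $\zeta\in(0,\lambda_*]$ be such that
every eigenvalue of $A+BK$ has real part less than $-\zeta$. Then there is
$C_0>0$, independent of the disturbances and of the initial data, such that for
every $(X_0,u_0)\in\R^N\times L^\infty$ and every $T>0$ the solution of
\eqref{plant}, \eqref{control} satisfies
\begin{align*}
|X(T)|+\sup_{z\in(0,1)}|u(z,T)|\le C_0\Big(&e^{-\zeta T}
\big(|X_0|+\|u_0\|_\infty\big)\\
&+\|D\|_T+\|f\|_T+\|d_0\|_T+\|d_1\|_T\Big).
\end{align*}
In particular, the closed loop is ISS in the sup-norm.
\end{theorem}

The PDE is handled by the following comparison.

\begin{proposition}\label{prop:comp}
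Let $w\in\W$ solve \eqref{target-b} with $w_0\in L^\infty$, and let $T>0$. Then,
for $0\le t\le T$,
\[
\|w(\cdot,t)\|_\infty\le m(t):=e^{-\lambda_*t}\|w_0\|_\infty+R,\qquad
R:=\max\Big\{\frac{\|\psi\|_T}{\lambda_*},\ \frac{\|d_0\|_T}{q},\
\|d_1\|_T\Big\}.
\]
\end{proposition}

\begin{proof}
Let $v:=w-m$. Since $\dot m+\lambda_0m\ge\lambda_*R$ and $m\ge R$, for almost
every $t\in(0,T)$ we have
\[
v_t\le v_{zz}-\lambda_0v,\qquad v_z(0,t)\ge qv(0,t),\qquad v(1,t)\le0 .
\]
The functional $v\mapsto\frac12\|v^+\|^2$ is $C^1$ on $L^2$ with gradient $v^+$.
So $\|v^+(\cdot,t)\|^2$ is locally absolutely continuous for $t>0$ and, as
$v^+(1,t)=0$,
\[
\frac12\frac{\rm d}{{\rm d}t}\|v^+\|^2=\langle v^+,v_t\rangle
\le\langle v^+,v_{zz}\rangle
=-v^+(0,t)\,v_z(0,t)-\int_{\{v>0\}}v_z^2\dd z\le0 .
\]
The function $\|v^+(\cdot,t)\|^2$ is continuous on $[0,T]$ and vanishes at $t=0$,
so it vanishes throughout. Thus $w\le m$. Changing the signs of all data gives
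$-w\le m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:equiv}, $(X,w)$ solves \eqref{target}. By \eqref{w},
\begin{equation}\label{data}
\|w_0\|_\infty\le(1+\bar k)\|u_0\|_\infty+\bar\alpha|X_0|,\qquad
\|\psi\|_T\le(1+\bar k)\|f\|_T+\bar k\|d_0\|_T+\bar\alpha\|D\|_T .
\end{equation}
Proposition~\ref{prop:comp} bounds $\|w(\cdot,t)\|_\infty$, and hence
$|w(0,t)|$, by $e^{-\zeta t}\|w_0\|_\infty+R$ for $0<t\le T$. Choose
$\omega>\zeta$ and $M\ge1$ with $|e^{(A+BK)t}|\le Me^{-\omega t}$ for $t\ge0$.
Variation of constants in \eqref{target-a} gives
\begin{align*}
|X(T)|&\le Me^{-\omega T}|X_0|+M\int_0^Te^{-\omega(T-t)}
\Big(|B|\big(e^{-\zeta t}\|w_0\|_\infty+R\big)+\|D\|_T\Big)\dd t\\
&\le Me^{-\zeta T}\Big(|X_0|+\frac{|B|\,\|w_0\|_\infty}{\omega-\zeta}\Big)
+\frac M\omega\big(|B|R+\|D\|_T\big).
\end{align*}
Since $\T u=w+\alpha X$, Proposition~\ref{prop:T}(ii) gives
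\[
\|u(\cdot,T)\|_\infty\le e^{\bar k}
\big(e^{-\zeta T}\|w_0\|_\infty+R+\bar\alpha|X(T)|\big).
\]
Adding the last two estimates, and using \eqref{data} and the definition of $R$,
proves the theorem.
\end{proof}

\section{Conclusion}\label{sec:concl}

Under \eqref{ass} and \eqref{design}, the sup-norm ISS theorem of \cite{BZZ}
follows from one contraction, one differentiation identity and one comparison,
and separation of variables supplies the solution. The proof covers all bounded
initial data, compatible or not. It needs neither continuity of $b$ and $c$ nor
H\"older conditions on the disturbances.

\end{document}
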